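# A Direct Proof of the Robustness Margin Bound for Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the lower bound of Camuto et al. (2021) on the $r$-robustness margin of a Variational Autoencoder (VAE). Existing arguments first determine how far the probability of a good reconstruction can fall under a given perturbation, and then ask when it reaches one half. We bypass the first step. Starting from a successful attack, we compare the set of good latents with a half-space through the *attacked* mean, which reduces the probabilistic part of the proof to one inequality. The bound keeps its sharp constant, holds for every measurable decoder, and comes with an explicit remainder. We also show that the bypassed step is strictly stronger than what is needed: there is non-Gaussian noise for which it is false while our argument still works.

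## 1 Introduction

The encoder of a VAE (Kingma and Welling, 2014; Rezende et al., 2014) adds noise to every embedding, and this noise limits what a small input perturbation can achieve. Camuto et al. (2021) quantified the effect through a margin $R^r_{\mathcal X}(\mathbf x)$, within which every perturbed input is more likely than not to be reconstructed near a fixed reference. Their main theorem states that

$$
R^r_{\mathcal X}(\mathbf x)\;\ge\;\frac{\sigma_{\min}\,\Phi^{-1}(p)}{\|\mathbf J\|_F}+\mathcal O(\varepsilon). \tag{1}
$$

Here $p$ is the probability of a good reconstruction without attack, $\sigma_{\min}$ is the smallest encoder standard deviation, $\mathbf J$ is the Jacobian of the encoder mean, and $\Phi$ is the standard normal distribution function. The last term is the error from linearizing the encoder mean. Barrett et al. (2022) later obtained different margins, which require Lipschitz bounds on both networks.

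The original proof of (1) appeals to the Neyman–Pearson lemma, by analogy with randomized smoothing (Cohen et al., 2019). The smoothing literature also offers proofs by gradient bounds (Salman et al., 2019; Levine et al., 2019) and by duality (Dvijotham et al., 2020; Zhang et al., 2020). Each of these finds the worst case at *every* probability level. The margin, however, involves only the level $1/2$. Can that level be treated on its own?

We show that it can. A half-space through the attacked mean has probability $1/2$ by symmetry, so it needs no calibration. Comparing it with the set of good latents requires only that $e^s-1$ has the sign of $s$.

Our contributions are a direct proof of (1), with the remainder made explicit, and a one-dimensional characterization of the noise for which the argument works. The bound itself is due to Camuto et al., and the ingredients of our proof are classical. Section 4.1 identifies their sources.

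## 2 Background

### 2.1 Variational Autoencoders

Given $\mathbf x\in\mathbb R^n$, a diagonal Gaussian encoder draws the latent

$$
\mathbf z=\boldsymbol\mu_\phi(\mathbf x)+\boldsymbol\eta\circ\boldsymbol\sigma_\phi(\mathbf x),\qquad \boldsymbol\eta\sim\mathcal N(\mathbf 0,\mathbf I_d),
$$

where $\circ$ is the entrywise product and $\boldsymbol\sigma_\phi(\mathbf x)$ has positive entries. The reconstruction is $g_\theta(\mathbf z)$. We assume only that the decoder $g_\theta$ is measurable.

The model and input are fixed throughout. We write $\boldsymbol\mu=\boldsymbol\mu_\phi$, $g=g_\theta$, $\boldsymbol\sigma=\boldsymbol\sigma_\phi(\mathbf x)$ and $\sigma_{\min}=\min_i\sigma_i$. Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 Certificates under Gaussian Noise

The standard tight certificates pass through the Gaussian *shift inequality* (Li and Kuelbs, 1998). For a measurable set $A$ with $p=\mathbb P(\boldsymbol\eta+\mathbf v\in A)$, it states that

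$$
\mathbb P(\boldsymbol\eta\in A)\;\ge\;\Phi\big(\Phi^{-1}(p)-\|\mathbf v\|\big). \tag{2}
$$

We will not use (2), but we recall its three usual proofs for comparison.

**Hypothesis testing.** Cohen et al. (2019) construct a half-space of probability $p$ and identify it as a threshold set of the likelihood ratio. They then apply the lemma of Neyman and Pearson (1933) and compute the probability of the half-space after the shift.

**Gradient bounds.** Salman et al. (2019) and Levine et al. (2019) show that $\mathbf v\mapsto\Phi^{-1}(\mathbb P(\boldsymbol\eta+\mathbf v\in A))$ is 1-Lipschitz. This involves differentiating under the integral, maximizing the derivative at a fixed probability, and integrating the resulting bound. Eiras et al. (2022) treat unequal variances in this way.

**Duality.** Zhang et al. (2020) bound the shifted probability using a family of divergences indexed by a Lagrange multiplier, and then optimize the multiplier. Dvijotham et al. (2020) develop a related framework using $f$-divergences.

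## 3 Robustness of VAEs

### 3.1 The Robustness Margin

We work in the setting of Camuto et al. (2021), in which a perturbation $\boldsymbol\delta$ changes the encoder mean while the standard deviation stays at $\boldsymbol\sigma$. For a tolerance $r$, let

$$
p(\boldsymbol\delta)=\mathbb P\Big(\big\|g\big(\boldsymbol\mu(\mathbf x+\boldsymbol\delta)+\boldsymbol\eta\circ\boldsymbol\sigma\big)-g\big(\boldsymbol\mu(\mathbf x)\big)\big\|\le r\Big),\qquad p=p(\mathbf 0).
$$

In their notation, $p$ is $p(\|\Delta(\mathbf x)\|_2\le r)$.

**Definition 3.1.** The VAE is *$r$-robust* to $\boldsymbol\delta$ if $p(\boldsymbol\delta)>1/2$. Otherwise we call $\boldsymbol\delta$ a *successful attack*. The *margin* is the radius of the largest open ball about $\mathbf 0$ containing no successful attack:

$$
R^r_{\mathcal X}(\mathbf x)=\inf\{\|\boldsymbol\delta\| : p(\boldsymbol\delta)\le 1/2\},\qquad \inf\emptyset=\infty.
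$$

### 3.2 Bounding the Margin

To give the last term of (1) a definite value, we define the linearization error on a ball of radius $s$:

$$
\varepsilon(s)=\sup_{\|\boldsymbol\delta\|\le s}\big\|\boldsymbol\mu(\mathbf x+\boldsymbol\delta)-\boldsymbol\mu(\mathbf x)-\mathbf J\boldsymbol\delta\big\|.
$$

The idea of the proof is to undo an attack. We place the origin at the attacked mean and measure each coordinate in standard deviations, so that the original mean sits at some point $\mathbf v$. Moving the Gaussian back to $\mathbf v$ multiplies its density, up to a constant, by $e^{\langle\mathbf v,\mathbf y\rangle}$. This factor exceeds one exactly on the half-space $\langle\mathbf v,\mathbf y\rangle>0$, whose probability rises from $1/2$ to $\Phi(\|\mathbf v\|)$. The set of good latents starts with probability at most $1/2$ and cannot overtake it, so $p\le\Phi(\|\mathbf v\|)$.

**Theorem 1** (Camuto et al., 2021, with explicit remainder). *Consider a VAE with a diagonal Gaussian encoder that is $r$-robust at the unperturbed input $\mathbf x$, so that $p>1/2$. Suppose that $\boldsymbol\mu$ is differentiable at $\mathbf x$ with Jacobian $\mathbf J\ne\mathbf 0$. If $p=1$, the margin is infinite. Otherwise,*

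$$
R^r_{\mathcal X}(\mathbf x)\;\ge\;\rho-\frac{\varepsilon(\rho)}{\|\mathbf J\|_F},\qquad\text{where}\quad \rho=\frac{\sigma_{\min}\,\Phi^{-1}(p)}{\|\mathbf J\|_F}. \tag{3}
$$

Appendix A contains the complete proof. The condition $\mathbf J\neq\mathbf 0$ is there only so that the fraction in (1) is defined. The remainder has the properties attributed to $\mathcal O(\varepsilon)$ in the original work:

- For a fixed encoder mean and input, $\varepsilon(\rho)=o(\rho)$ as $\rho\to0$. This is the definition of differentiability, so the original assumption on the Hessian can be dropped.
- If $\boldsymbol\mu$ is twice differentiable within distance $\rho$ of $\mathbf x$, with $\|D^2\boldsymbol\mu[\mathbf u,\mathbf u]\|\le M\|\mathbf u\|^2$ there, Taylor's theorem gives $\varepsilon(\rho)\le M\rho^2/2$.
- If $\boldsymbol\mu$ is affine within distance $\rho$ of $\mathbf x$, as in a linear region of a ReLU network, then $\varepsilon(\rho)=0$ and $R^r_{\mathcal X}(\mathbf x)\ge\rho$.

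Both terms of (3) are sharp to leading order. Take $n=d=1$, $x=0$, $\sigma=1$, $r>0$, $g(z)=\max(z,0)$ and $\mu(u)=u+Mu^2/2$ with $M\ge0$. Then $p(\delta)=\Phi(r-\mu(\delta))$, so $\rho=r$ and $\varepsilon(\rho)=M\rho^2/2$. The margin is the positive root of $R+MR^2/2=\rho$. It equals $\rho$ when $M=0$, and is $\rho-M\rho^2/2+O(\rho^3)$ in general.

## 4 What the Argument Requires

### 4.1 Comparison with Existing Proofs

The probabilistic content of our proof is the single line (5) in Appendix A. It has two close antecedents.

The first is the textbook proof of the Neyman–Pearson lemma, from which we take the device of comparing the signs of two factors under an integral. The second is the analytic Gaussian mechanism of Balle and Wang (2018, Theorem 8). After taking complements, the comparison of $p$ with $p(\boldsymbol\delta)$ in (5) is the case of their bound with privacy parameter $\|\mathbf v\|^2/2$. That case also appears as the branch point of their calibration algorithm. Our observation is that it can be proved by inspection and already gives the sharp margin.

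Compared with the testing proof, we do not calibrate a half-space to $p$, find its likelihood-ratio threshold, or derive (2) and solve it for the level $1/2$. Compared with the gradient proof, we do not differentiate a probability, solve an extremal problem for the derivative, or integrate along a path. Compared with the duality proof, we have no multiplier to optimize. The usual rescaling by $\boldsymbol\sigma$ also replaces the original argument about a worst-case direction in the latent space.

The testing proof can itself be written compactly, so the saving over its shortest form is a few lines. There is also a difference that does not depend on presentation, which we describe next.

### 4.2 Beyond Log-Concave Noise

Consider one latent dimension, and let $\eta$ have density proportional to $e^{-V}$. Here $V:\mathbb R\to[0,\infty)$ is continuous and even, with $V(0)=0$. Write $F$ for the distribution function of $\eta$. For $c\in\mathbb R$, consider the statement

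$$
\mathbb P(\eta\in A)\le F(c)\ \Longrightarrow\ \mathbb P(\eta+t\in A)\le F(c+t)\qquad\text{for all Borel }A\text{ and }t>0. \tag{$S_c$}
$$

The analogue of (2) asserts $(S_c)$ for every $c$, which is known to amount to log-concavity of the noise (Dong et al., 2022). Yang et al. (2020) derive the corresponding certified radius for convex $V$. The margin bound needs only $(S_0)$.

**Proposition 1.** *The statement $(S_0)$ holds if and only if*

$$
V(a+b)\ge V(a)+V(b)\qquad\text{for all }a,b\ge0. \tag{4}
$$

*For $V(y)=\min(y^2,|y|)$, the statement $(S_0)$ holds and $(S_1)$ fails.*

The proof is in Appendix B. It shows that (4) is exactly the sign condition used in Appendix A. Within this family, our argument therefore works whenever its conclusion is true. The intermediate result (2), shared by the three proofs of Section 2.2, requires strictly more.

## 5 Conclusion

The margin bound for VAEs follows from one sign comparison, made at the attacked mean, and one triangle inequality. This proves the bound for all measurable decoders with an explicit remainder, and shows that it rests on a weaker property of the noise than the full shift inequality.

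---

# Appendix

## A Bounding the Margin in $\mathcal X$

**Theorem 1** (restated). *Let $p>1/2$, and let $\boldsymbol\mu$ be differentiable at $\mathbf x$ with $\mathbf J\ne\mathbf 0$. If $p=1$, the margin is infinite. Otherwise $R^r_{\mathcal X}(\mathbf x)\ge\rho-\varepsilon(\rho)/\|\mathbf J\|_F$, where $\rho=\sigma_{\min}\Phi^{-1}(p)/\|\mathbf J\|_F$.*

*Proof.* Let $\boldsymbol\delta$ be a successful attack, and define $\mathbf v$ by $\mathbf v\circ\boldsymbol\sigma=\boldsymbol\mu(\mathbf x)-\boldsymbol\mu(\mathbf x+\boldsymbol\delta)$. Since $p(\boldsymbol\delta)\ne p$, we have $\mathbf v\ne\mathbf 0$. Set

$$
f(\mathbf y)=\mathbf 1\big\{\|g(\boldsymbol\mu(\mathbf x+\boldsymbol\delta)+\mathbf y\circ\boldsymbol\sigma)-g(\boldsymbol\mu(\mathbf x))\|\le r\big\},\qquad h(\mathbf y)=\mathbf 1\{\langle\mathbf v,\mathbf y\rangle>0\}.
$$

By these definitions, and because $\langle\mathbf v,\boldsymbol\eta\rangle\sim\mathcal N(0,\|\mathbf v\|^2)$,

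$$
\mathbb E f(\boldsymbol\eta)=p(\boldsymbol\delta),\qquad \mathbb E f(\boldsymbol\eta+\mathbf v)=p,\qquad \mathbb E h(\boldsymbol\eta)=\tfrac12,\qquad \mathbb E h(\boldsymbol\eta+\mathbf v)=\Phi(\|\mathbf v\|).
$$

Expanding $\|\mathbf y-\mathbf v\|^2$ shows that the density of $\boldsymbol\eta+\mathbf v$ is that of $\boldsymbol\eta$ times $e^{\langle\mathbf v,\mathbf y\rangle-\|\mathbf v\|^2/2}$. Where $h=1$, we have $h-f\ge0$ and $e^{\langle\mathbf v,\mathbf y\rangle}\ge1$. Where $h=0$, both inequalities are reversed. Hence

$$
e^{\|\mathbf v\|^2/2}\big(\Phi(\|\mathbf v\|)-p\big)
=\mathbb E\big[(h-f)(\boldsymbol\eta)\,e^{\langle\mathbf v,\boldsymbol\eta\rangle}\big]
\;\ge\;\mathbb E\big[(h-f)(\boldsymbol\eta)\big]
=\tfrac12-p(\boldsymbol\delta)\;\ge\;0. \tag{5}
$$

Thus $p\le\Phi(\|\mathbf v\|)<1$, so no successful attack exists when $p=1$. When $p<1$ and $\|\boldsymbol\delta\|\le\rho$,

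$$
\rho\,\|\mathbf J\|_F=\sigma_{\min}\Phi^{-1}(p)\le\sigma_{\min}\|\mathbf v\|\le\|\boldsymbol\mu(\mathbf x+\boldsymbol\delta)-\boldsymbol\mu(\mathbf x)\|\le\|\mathbf J\|_F\|\boldsymbol\delta\|+\varepsilon(\rho).
$$

This gives $\|\boldsymbol\delta\|\ge\rho-\varepsilon(\rho)/\|\mathbf J\|_F$, which holds trivially when $\|\boldsymbol\delta\|>\rho$. Taking the infimum over successful attacks proves the theorem. $\square$

## B Noise for Which the Argument Works

This appendix is not needed for Theorem 1.

**Proposition 1** (restated). *The statement $(S_0)$ is equivalent to (4). For $V(y)=\min(y^2,|y|)$, the statement $(S_0)$ holds and $(S_1)$ fails.*

*Proof.* For $t>0$, the density of $\eta+t$ is that of $\eta$ times $e^{-V(t)}w_t$, where

$$
w_t(y)=\exp\big(V(y)+V(t)-V(y-t)\big).
$$

The function $w_t$ is continuous and $w_t(0)=1$. For Gaussian noise it is $e^{ty}$.

*Sufficiency.* Assume (4). As $V\ge0$, it follows that $V$ is nondecreasing on $[0,\infty)$. For $y>0$, we have $|y-t|\le\max(y,t)$, and so $w_t(y)\ge1$. For $y\le0$, we have $|y-t|=|y|+t$, and (4) gives $w_t(y)\le1$. With $h=\mathbf 1_{(0,\infty)}$ and $f=\mathbf 1_A$, the comparison (5) becomes

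$$
e^{V(t)}\big(F(t)-\mathbb P(\eta+t\in A)\big)=\mathbb E\big[(h-f)(\eta)\,w_t(\eta)\big]\ge\tfrac12-\mathbb P(\eta\in A).
$$

This proves $(S_0)$.

*Necessity.* We first show that $(S_c)$ implies

$$
w_t(y_1)\le w_t(y_2)\qquad\text{whenever } y_1<-c<y_2\text{ and }t>0. \tag{6}
$$

The half-line $H=(-c,\infty)$ satisfies $\mathbb P(\eta\in H)=F(c)$ and $\mathbb P(\eta+t\in H)=F(c+t)$. Suppose (6) fails. Since $w_t$ and the density are continuous and positive, we can choose small intervals $I_1\subset\mathbb R\setminus H$ and $I_2\subset H$ with

$$
\mathbb P(\eta\in I_1)=\mathbb P(\eta\in I_2)>0,\qquad \inf_{I_1}w_t>\sup_{I_2}w_t.
$$

The set $A=(H\setminus I_2)\cup I_1$ then has $\mathbb P(\eta\in A)=F(c)$ and $\mathbb P(\eta+t\in A)>F(c+t)$, contradicting $(S_c)$.

Now let $a,b>0$. In (6), take $c=0$, $t=b$ and $y_1=-a$, and let $y_2\downarrow0$. We obtain $w_b(-a)\le1$, which is (4). The cases $a=0$ and $b=0$ are immediate.

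*The example.* For $V(y)=\min(y^2,|y|)$, the ratio $V(y)/y=\min(y,1)$ is nondecreasing on $(0,\infty)$. Therefore, for $a,b>0$,

$$
V(a)+V(b)\le a\,\frac{V(a+b)}{a+b}+b\,\frac{V(a+b)}{a+b}=V(a+b),
$$

so $(S_0)$ holds. However, $w_{1/2}(-3/2)=e^{-1/4}>e^{-1/2}=w_{1/2}(-1/2)$. This violates (6) with $c=1$, so $(S_1)$ fails. $\square$
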